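# The Approximation Rate of the Polynomial Pessimistic Bilevel Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The infimum of a pessimistic bilevel problem need not be attained. It is commonly approximated by admitting all $\varepsilon$-optimal responses of the follower, and Lampariello, Sagratella and Stein proved convergence of this scheme under convexity assumptions. We determine its worst-case rate for polynomial data of degree $d$, with $n$ leader and $p$ follower variables. The feasible sets are assumed to be compact, and the follower's set must depend continuously on the leader's decision.

The error is $O(\varepsilon^{1/D})$, and for fixed $n,p$ the best $D$ valid for all such problems has the exact order $d^{\,n+p+np}$ as $d\to\infty$. This requires neither convexity, nor a constraint qualification, nor attainment of the infimum. If the follower's objective and constraints are convex and the leader's objective is concave in the follower's variable, the exact order drops to $d^{\,n+p}$, and the leader's objective need only be continuously differentiable. For polynomial leader objectives we also give a rate for the optimal points, which we do not claim to be sharp.

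**Keywords:** Pessimistic bilevel programming, perturbation, convergence rate, polynomial optimization, Łojasiewicz exponent

## 1 Introduction

In a bilevel problem a leader selects $x\in X\subseteq\mathbb R^n$, and a follower responds with an optimal point $y\in\mathbb R^p$ of

$$\underset{w}{\text{minimize}}\ \ f(x,w)\quad\text{s.t.}\quad w\in M(x).\tag{1}$$

Let $S(x)$ be the optimal point set and $\varphi(x)$ the optimal value of (1). A leader with objective $F$ who guards against the worst response faces the Pessimistic Bilevel Problem

$$\underset{x}{\text{minimize}}\ \ \psi(x)\triangleq\max_{y\in S(x)}F(x,y)\quad\text{s.t.}\quad x\in X.\tag{PBP}$$

Since $\psi$ need not be lower semicontinuous, (PBP) may have no solution. The usual remedy is to pass to the sets $S_\varepsilon(x)\triangleq\{y\in M(x)\mid f(x,y)\le\varphi(x)+\varepsilon\}$ and to the problem

$$\underset{x}{\text{minimize}}\ \ \psi_\varepsilon(x)\triangleq\max_{y\in S_\varepsilon(x)}F(x,y)\quad\text{s.t.}\quad x\in X.\tag{PBP$_\varepsilon$}$$

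We write $v(\varepsilon)$ for the infimum of (PBP$_\varepsilon$), so that $v(0)$ is the infimum of (PBP).

The main theorem of Lampariello, Sagratella and Stein [10, Theorem 3.5] holds under convexity and continuity assumptions. It states that, for $\varepsilon\searrow0$, all accumulation points of optimal points of (PBP$_\varepsilon$) minimize the lower semicontinuous closure $\operatorname{cl}\psi$, with value $v(0)$. It gives no rate, and weakening the convexity assumptions is left open in [10]. The present paper asks how fast the approximation is, with and without convexity.

The perturbation goes back at least to Loridan and Morgan [13]. Further convergence results appear in [12], in [19] for constant $M$, and recently in [16, Theorem 5.2] for lower semicontinuous $\psi$. Other approximations and reformulations are developed in [3, 6, 18]. As far as we know, none of these works gives a rate for an infimum that is not attained.

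For polynomial data, some information follows from known tools. If the infimum is attained at $\bar x$, then $v(\varepsilon)-v(0)\le\psi_\varepsilon(\bar x)-\psi(\bar x)$, and an error bound for the single lower level problem at $\bar x$, as used in [8], gives a rate. Without attainment this argument is unavailable. Quantifier elimination [2] still yields an error $O(\varepsilon^{1/D})$ with $D=d^{O(p(n+p))}$, but it does not identify the true exponent. The closest quantitative results that we know are the effective Łojasiewicz inequalities in [1, 9] and the error bounds for parametric polynomial systems in [11], which do not treat $v$.

We find the exact power of $d$ in $D$. Under the continuity and compactness assumptions of section 2, it is $n+p+np$ for general polynomial data and $n+p$ in the convex case. The product $np$ already occurs for constant box constraints and a linear $F$. Informally, a nonconvex follower can keep $n+1$ separate responses in competition, and each of them contributes $p$ variables.

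Section 2 lists the assumptions and section 3 states the results. In section 4 we compare (PBP$_\varepsilon$) with a tilted problem due to Molodtsov [15], and in section 5 we bound the algebraic degree of its value. Section 6 contains the worst-case examples and section 7 some final remarks. The appendix proves the main theorem and an elimination lemma.

Throughout, $\nabla_2$ denotes the gradient with respect to $y$, and distances are taken in the maximum norm. The letters $c$ and $C$ stand for positive constants which may depend on the problem and may change from line to line.

## 2 Blanket assumptions

Let $n,p,d\ge1$. We always assume the following:

(i) $X=\{x\mid g_i(x)\le0,\ i=1,\dots,m\}$ and $M(x)=\{y\mid h_j(x,y)\le0,\ j=1,\dots,q\}$, where $f$, $g_i$ and $h_j$ are real polynomials of degree at most $d$;

(ii) $X$ is nonempty and compact, and on $X$ the mapping $M$ is nonempty-valued, locally bounded and continuous relative to $X$.

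Moreover, the problem is to belong to one of two classes:

(G) $F$ is a real polynomial of degree at most $d$;

(C) $F$ is continuously differentiable and, for each $x\in X$, $F(x,\bullet)$ is concave while $f(x,\bullet)$ and all $h_j(x,\bullet)$ are convex.

Class (C) covers the setting of [10, Remark 2.2] for polynomial $f,g,h$. It needs neither Slater's condition nor convexity of $F(\bullet,y)$.

We fix compact boxes $B$ and $Y$ with $X\subseteq\operatorname{int}B$ and $M(X)\subseteq Y$. Let $X^*$ be the nonempty compact set of minimal points of $\operatorname{cl}\psi$ on $X$. The corresponding minimal value is $v(0)$.

**Proposition 2.1** *For every nonempty $X'\subseteq X$ we have $\inf_{X'}\psi_\varepsilon\searrow\inf_{X'}\psi$ as $\varepsilon\searrow0$.*

**Proof.** The compact sets $S_\varepsilon(x)$ decrease to $S(x)$, so $\psi_\varepsilon(x)\searrow\psi(x)$ for each $x\in X$. The two infima over $x$ and $\varepsilon$ commute. □

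**Remark 2.2** The assumptions of [10] alone do not imply a Hölder rate. Take $M(x)=[0,1/2]$, $F=y$, and a convex $C^1$ function $f$ which equals $e^{-1/y}$ on $(0,1/2]$. Then $v(0)=0$ and $v(\varepsilon)=1/\log(1/\varepsilon)$ for small $\varepsilon$. □

## 3 The rate of approximation of (PBP)

Put

$$\kappa\triangleq\begin{cases}n+p+np&\text{in class (G)},\\ n+p&\text{in class (C)},\end{cases}\qquad L\triangleq(48^3d)^\kappa,\qquad D\triangleq L+1.$$

These numbers do not depend on $m$ and $q$. Since (PBP$_\varepsilon$) need not be solvable in class (G), we work with points $x_\varepsilon\in X$ that satisfy $\psi_\varepsilon(x_\varepsilon)\le v(\varepsilon)+\varepsilon$. Such points always exist, and optimal points are among them.

**Theorem 3.1** *Let (i) and (ii) hold, and let the problem belong to class (G) or (C). There is a constant $C$ such that, for all $\varepsilon\in(0,1]$ and all choices of $x_\varepsilon$, the following assertions hold:*

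*(a) $0\le v(\varepsilon)-v(0)\le C\varepsilon^{1/D}$ and $0\le\psi(x_\varepsilon)-v(0)\le C\varepsilon^{1/D}$;*

*(b) every accumulation point of $x_\varepsilon$ for $\varepsilon\searrow0$ lies in $X^*$;*

*(c) if $F$ is a polynomial of degree at most $d$, as it always is in class (G), then $\operatorname{dist}(x_\varepsilon,X^*)\le C\varepsilon^{1/D^2}$.*

The proof is given in appendix A. If the assumptions of [10, section 5] hold as well, then $v(\varepsilon)$ is also the minimal value of the standard version, of the two follower game and of the single-level problem (MPCC$_\varepsilon$) from that paper [10, Propositions 4.1, 5.1 and 5.4]. Thus (a) applies to all of them.

Let $D_G(n,p,d)$ be the infimum of all $D'>0$ such that every problem of class (G) with parameters $n,p,d$ satisfies $v(\varepsilon)-v(0)=O(\varepsilon^{1/D'})$. Define $D_C(n,p,d)$ in the same way for class (C).

**Theorem 3.2** *The following bounds hold:*

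*(a) $(d/6)^{n+p}\le D_C(n,p,d)\le(48^3d)^{n+p}+1$ for $d\ge5$;*

*(b) $\lfloor d/(2n+2)\rfloor^{\,n+p+np}\le D_G(n,p,d)\le(48^3d)^{n+p+np}+1$ for $d\ge2n+2$;*

*(c) $D_G(n,p,d)\ge d^{\,n(p-2)}$ for $d\ge2$ and $p\ge3$.*

*In particular, for fixed $n,p$ and $d\to\infty$, we have $D_C=\Theta(d^{\,n+p})$ and $D_G=\Theta(d^{\,n+p+np})$.*

The upper bounds follow from Theorem 3.1, and the lower bounds are proved in section 6.

## 4 The tilted problem

The problem (PBP$_\varepsilon$) involves two copies of the follower's variable, one for $\varphi$ and one for the worst response. A direct degree count would therefore lose a factor $d^p$. To avoid this we use Molodtsov's idea [15], see also [14], of tilting the follower's objective against the leader.

For $\sigma>0$ and $x\in X$ let

$$\Phi(x,\sigma)\triangleq\min_{y\in M(x)}\{f(x,y)-\sigma F(x,y)\},$$

and let $T(x,\sigma)$ be the set of minimal points. For an open cube $Z=Z(a,r)\triangleq\{x\mid\|x-a\|_\infty<r\}$ that meets $X$, put

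$$\vartheta_Z(\sigma)\triangleq\inf\{F(x,y)\mid x\in X\cap Z,\ y\in T(x,\sigma)\}.$$

For $\sigma_1<\sigma_2$ we abbreviate

$$\Delta(x;\sigma_1,\sigma_2)\triangleq\frac{\Phi(x,\sigma_1)-\Phi(x,\sigma_2)}{\sigma_2-\sigma_1}.$$

**Proposition 4.1** *The following relations hold:*

*(a) $\vartheta_Z(\sigma_1)\le\inf_{X\cap Z}\Delta(\bullet;\sigma_1,\sigma_2)\le\vartheta_Z(\sigma_2)$, so that $\vartheta_Z$ is nondecreasing;*

*(b) $\inf_{X\cap Z}\psi_\varepsilon\le\vartheta_Z(\sigma)+\varepsilon/\sigma$ for all $\varepsilon\ge0$;*

*(c) $\vartheta_Z(\sigma)\to\inf_{X\cap Z}\psi$ as $\sigma\searrow0$.*

**Proof.** (a) Let $y^i\in T(x,\sigma_i)$. Inserting each of these points into the problem for the other parameter gives $F(x,y^1)\le\Delta(x;\sigma_1,\sigma_2)\le F(x,y^2)$.

(b) For $y\in T(x,\sigma)$ and $z\in S_\varepsilon(x)$ we have

$$\sigma\,(F(x,z)-F(x,y))\le f(x,z)-f(x,y)\le\varepsilon.\tag{2}$$

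(c) Let $\Omega$ be the oscillation of $F$ on $B\times Y$. The first inequality in (2), with $z\in S(x)$, shows $T(x,\sigma)\subseteq S_{\sigma\Omega}(x)$. Together with (b) for $\varepsilon=0$, this yields $\inf_{X\cap Z}\psi\le\vartheta_Z(\sigma)\le\inf_{X\cap Z}\psi_{\sigma\Omega}$. Now apply Proposition 2.1. □

In class (C) the leader's objective can be replaced by an affine one.

**Proposition 4.2** *For each problem of class (C) there is another one, with the same $n,p,d$ and an affine leader objective, whose values satisfy $\tilde v(0)=v(0)$ and $\tilde v(\varepsilon)\ge v(\varepsilon)$ for all $\varepsilon>0$.*

**Proof.** Choose $x^k\in X$ and $y^k\in S(x^k)$ with $F(x^k,y^k)=\psi(x^k)\to v(0)$. Along a subsequence, $(x^k,y^k)\to(x^*,y^*)$ and all $x^k$ lie in

$$\tilde X\triangleq\{x\in X\mid\theta_i(x_i-x_i^*)\ge0,\ i=1,\dots,n\}$$

for some $\theta\in\{-1,1\}^n$. Put $b^k=\nabla_2F(x^k,y^k)$ and $b=\nabla_2F(x^*,y^*)$. Let $\gamma$ be a Lipschitz constant of $F$ in $x$ on $B\times Y$ with respect to the $1$-norm, and define

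$$\tilde F(x,y)\triangleq v(0)+b^T(y-y^*)+\gamma\,\theta^T(x-x^*).$$

Since $F(x^*,y^*)=v(0)$ and $F(x^*,\bullet)$ is concave, we have $F\le\tilde F$ on $\tilde X\times Y$. Hence the problem with data $\tilde X,\tilde F,f,M$ satisfies $\tilde v(\varepsilon)\ge v(\varepsilon)$ for all $\varepsilon\ge0$.

The point $y^k$ maximizes $F(x^k,\bullet)$ on the convex set $S(x^k)$, so $(b^k)^T(y-y^k)\le0$ on this set. As $b^k\to b$ and $Y$ is bounded, we obtain $\limsup_k\max_{y\in S(x^k)}\tilde F(x^k,y)\le v(0)$. Thus $\tilde v(0)\le v(0)$. □

## 5 How to bound the degree of the tilted value

Our tool is a parametric bound on the algebraic degree of an infimum. For minima over compact connected components of sets with integer data, such a bound is due to Jeronimo, Perrucci and Tsigaridas [7]. The version that we need is proved in appendix B.

**Lemma 5.1** *Consider parameters $s\in\mathbb R^k$ and $s'\in\mathbb R^{k'}$, possibly absent, and a variable $u\in\mathbb R^l$. Split the $N=k'+l$ coordinates of $(s',u)$ into at most three blocks of sizes $N_j$. Let $Q(s,s',u)$ be a polynomial, and let $W$ be a finite Boolean combination of polynomial equations and inequalities in $(s,s',u)$. Suppose that all these polynomials have degree at most $\delta_j\in\{1,2,\dots\}$ in the $j$-th block. Their number and their degrees in $s$ are arbitrary.*

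*Then there is a nonzero polynomial $R(s,s',t)$, which is a product of polynomials of degree at most*

$$\Lambda\triangleq48^N\prod_j\delta_j^{N_j}$$

*in $(s',t)$, such that*

$$R\Big(s,s',\inf_{u\in V}Q(s,s',u)\Big)=0$$

*for all $(s,s')$ and all relatively open and closed subsets $V$ of the fiber $W_{s,s'}$ for which the infimum is finite.*

We use two elementary observations along with this lemma.

(O1) Suppose that $R=0$ holds along a sequence in which one coordinate of $s$ tends to $0$ through nonzero values, or to $\infty$, while all other arguments converge. Then the lowest, respectively leading, nonzero coefficient of $R$ with respect to this coordinate vanishes at the limit. This coefficient is the product of the corresponding coefficients of the factors, so their degree bound is preserved.

(O2) Let $R(\sigma,\tau)\not\equiv0$ be a product of polynomials of degree at most $\Lambda$ in $\tau$. Then all its zeros with sufficiently small $\sigma>0$ and $\tau\ge0$ satisfy $\tau^\Lambda\le C\sigma$. Indeed, after division by a power of $\sigma$, each factor $R_j$ satisfies $|R_j(0,\tau)|\ge c\tau^\Lambda$ and $|R_j(\sigma,\tau)-R_j(0,\tau)|\le C\sigma$.

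The rest of this section proves the following result.

**Proposition 5.2** *In class (G) or (C), let $F$ be a polynomial of degree at most $d$. Then there is a nonzero polynomial $R(\sigma,a,r,t)$, which is a product of polynomials of degree at most $L$ in $(a,r,t)$, with the following property. For every cube $Z=Z(a,r)$ that meets $X$,*

$$R(\sigma,a,r,\vartheta_Z(\sigma))=0$$

*holds for all $\sigma>0$ outside a countable set, which may depend on $Z$.*

### 5.1 Penalization

Put $h_0\triangleq0$ and, for $(x,\sigma,K)\in\mathbb R^{n+2}$,

$$\Phi_K(x,\sigma)\triangleq\min_{y\in Y}\Big\{f(x,y)-\sigma F(x,y)+K\max_{0\le j\le q}h_j(x,y)\Big\}.\tag{3}$$

This function is continuous in $(x,\sigma,K)$ and concave in $\sigma$.

For fixed $\sigma>0$ and $K\to\infty$, the function $\Phi_K(\bullet,\sigma)$ is Lipschitz on $B$ with constant $O(K)$. On $X$ it increases to $\Phi(\bullet,\sigma)$, because $Y$ is compact. The limit is continuous on $X$ by (ii), so the convergence on $X$ is uniform by Dini's theorem.

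By the Łojasiewicz inequality [4, Corollary 2.6.7], there is an integer $\ell\ge1$ with $\operatorname{dist}(x,X)^\ell\le C\max\{0,g_1(x),\dots,g_m(x)\}$ on $B$. Define the open set

$$G_K\triangleq\{x\in\operatorname{int}B\mid K^{2\ell}g_i(x)<1\ \ \forall i,\quad K\|x-a\|_\infty<Kr-1\}.$$

It is described by polynomials of degree at most $d$ in $x$ and at most $1$ in $(a,r)$.

**Lemma 5.3** *Let $Z=Z(a,r)$ meet $X$, and let $\vartheta_Z$ be continuous at $\sigma>0$. For large $K$, let $\Gamma_K$ be a set of pairs $(x,t)$ such that $x\in G_K$ and $-t$ is a supergradient of $\Phi_K(x,\bullet)$ at $\sigma$. Suppose that the closure of the $x$-projection $G_K'$ of $\Gamma_K$ contains $X\cap G_K$. Then*

$$\inf\{t\mid(x,t)\in\Gamma_K\}\to\vartheta_Z(\sigma)\qquad(K\to\infty).$$

**Proof.** Let $\Delta_K$ be the difference quotient of $\Phi_K$, defined like $\Delta$. We first show that, for $0<\sigma_1<\sigma_2$,

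$$\inf_{G_K'}\Delta_K(\bullet;\sigma_1,\sigma_2)\to\inf_{X\cap Z}\Delta(\bullet;\sigma_1,\sigma_2).\tag{4}$$

Each point of $X\cap Z$ lies in $\operatorname{cl}G_K'$ for large $K$, and $\Delta_K$ is continuous. This bounds the upper limit in (4).

Conversely, each $x\in G_K$ has distance $O(K^{-2})$ from some $x'\in X$. For large $K$ this $x'$ lies in $Z$, since $\|x-a\|_\infty<r-1/K$. The Lipschitz bound and the uniform convergence give $\Phi_K(x,\sigma_i)-\Phi(x',\sigma_i)\to0$, uniformly in $x$. This bounds the lower limit in (4).

Now let $0<\sigma'<\sigma<\sigma''$. Each $(x,t)\in\Gamma_K$ satisfies

$$\Delta_K(x;\sigma',\sigma)\le t\le\Delta_K(x;\sigma,\sigma'').$$

By (4) and Proposition 4.1 (a), the lower and upper limits of $\inf_{\Gamma_K}t$ lie in $[\vartheta_Z(\sigma'),\vartheta_Z(\sigma'')]$. Letting $\sigma',\sigma''\to\sigma$ proves the claim. □

In both classes we shall construct such sets $\Gamma_K$, for all but finitely many $\sigma>0$, so that $\inf_{\Gamma_K}t$ is an infimum covered by Lemma 5.1 with

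$$s=(\sigma,K),\qquad s'=(a,r),\qquad\Lambda\le L.$$

Proposition 5.2 then follows from Lemma 5.3 and (O1) for $K\to\infty$, because the monotone function $\vartheta_Z$ has at most countably many discontinuities.

### 5.2 The convex class

Let $\Gamma_K$ consist of the pairs $(x,F(x,y))$ for which $x\in X\cap G_K$ and $y$ is a minimal point in (3). It satisfies the hypotheses of Lemma 5.3.

For $x\in X$ and $\sigma,K>0$, problem (3) is convex. Let $\nu^1,\dots,\nu^{2p}$ be the outer facet normals of $Y$. A point $y\in Y$ is minimal if and only if

$$\nabla_2f(x,y)-\sigma\nabla_2F(x,y)+K\sum_j\mu_j\nabla_2h_j(x,y)+\sum_i\lambda_i\nu^i=0,\qquad\sum_j\mu_j=1$$

holds for some $\mu,\lambda\ge0$. Here $\mu$ is supported on the indices that attain the maximum in (3), and $\lambda$ on the facets that contain $y$.

These are $p+1$ linear equations in $(\mu,\lambda)$. By Carathéodory's theorem, at most $p+1$ nonzero multipliers are needed. Taking the union over all possible supports, we describe the admissible pairs $(x,y)$ as the projection of a set $W$ with $p+1$ additional variables.

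We apply Lemma 5.1 with $Q=F$ and with $V$ the whole fiber. The first block is $(x,y)$, with degree $d$. The second block consists of the multipliers and $(a,r)$, with degree $1$. Hence $N=2(n+p)+2\le3(n+p)$ and

$$\Lambda\le48^{3(n+p)}d^{\,n+p}=L.$$

### 5.3 The general class

Without convexity, first order conditions do not identify the minimal points in (3). We work with the graph of $\Phi_K$ instead.

*Step 1: equations for the graph.* Split $Y$ into $q+1$ pieces according to an index $j$ that attains the maximum in (3). Apply Lemma 5.1 to each piece, with $s=(x,\sigma,K)$ and $u=y$, and multiply the resulting polynomials. This gives a nonzero polynomial in $(x,\sigma,K,w)$ which vanishes on the graph $w=\Phi_K(x,\sigma)$ and whose irreducible factors have degree at most $(48d)^p$ in $w$.

Among these factors, keep those that vanish on the graph over some nonempty open subset of $\mathbb R^{n+2}$. Call them $P_1,\dots,P_J$, listing proportional factors only once. Each of them depends on $w$. Each discarded factor vanishes on the graph only over a closed nowhere dense set. By continuity, $P_1\cdots P_J$ therefore vanishes on the whole graph.

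We use the following consequence of Gauss's lemma. If $P_i$ does not divide a polynomial $P$, then the ideal generated by $P_i$ and $P$ contains a nonzero polynomial in $(x,\sigma,K)$ alone. Such a polynomial cannot vanish on an open set. Hence $P_i$ divides every polynomial that vanishes on the graph.

Fix $i$, and choose linear coordinates for $x$ in which the degree of $P_i$ in $x_1$ equals its total degree in $x$. Apply Lemma 5.1 to the pieces again, now with $s'=x_1$ and the single block $(x_1,y)$. Then $P_i$ divides a polynomial of degree at most $(48d)^{p+1}$ in $x_1$. Altogether,

$$\deg_xP_i\le(48d)^{p+1},\qquad\deg_wP_i\le(48d)^p.\tag{5}$$

*Step 2: selecting the correct branch.* Let $W$ be the union over $i$ of the sets defined, in the variable $u=(x,w,t)$, by

$$x\in G_K,\qquad P_i=0,\qquad\partial_wP_i\ne0,\qquad P_j\ne0\ \ (j\ne i),\qquad t\,\partial_wP_i=\partial_\sigma P_i.\tag{6}$$

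For fixed $(\sigma,K,a,r)$, let $V$ be the part of the fiber of $W$ on which $w=\Phi_K(x,\sigma)$. By continuity, $V$ is closed in the fiber.

It is also open. Consider a point of $V$ that satisfies (6) with index $i$. Nearby, no $P_j$ with $j\ne i$ vanishes. So nearby points of $W$ satisfy (6) with the same index, and $P_i$ vanishes on the nearby part of the graph of $\Phi_K$. By the implicit function theorem and the continuity of $\Phi_K$, the zero set of $P_i$ coincides locally with this graph, as a set in the variables $(x,\sigma,w)$. This proves openness. It also shows that, at points of $V$, $\Phi_K$ is differentiable and $t=-\partial_\sigma\Phi_K(x,\sigma)$.

Let $\Gamma_K$ be the projection of $V$ to $(x,t)$. The polynomial $P_i$ does not divide $\partial_wP_i\prod_{j\ne i}P_j$. By the consequence of Gauss's lemma above, there is a nonzero polynomial $E(x,\sigma,K)$ such that, wherever $E\ne0$, these two polynomials have no common root $w$, for any $i$. Thus $G_K'$ contains all $x\in G_K$ with $E(x,\sigma,K)\ne0$.

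For all but finitely many $\sigma$ we have $E(\bullet,\sigma,\bullet)\not\equiv0$, and then $E(\bullet,\sigma,K)\not\equiv0$ for all large $K$. In this case $G_K'$ is dense in the open set $G_K$, and Lemma 5.3 applies.

*Step 3: the degree.* Apply Lemma 5.1 to $W$, $V$ and $Q=t$, with the three blocks $x$, $w$ and $(t,a,r)$. By (5), their degrees are at most $(48d)^{p+1}$, $(48d)^p$ and $1$. Since $N=2n+3\le2\kappa$, we obtain

$$\Lambda=48^{2n+3}(48d)^{n(p+1)+p}\le(48^3d)^{\kappa}=L.$$

This completes the proof of Proposition 5.2. □

## 6 Worst-case examples

The three examples below prove the lower bounds in Theorem 3.2 (a), (b) and (c), respectively. In each of them $X=[0,1]^n$, the leader's objective is linear, and the infimum $v(0)=0$ is not attained.

The chains of powers that they use are classical in lower bounds for Łojasiewicz exponents, see [9] and [1, Example 1]. In the last two examples the follower's $p$ variables are reused for each of the leader's $n$ variables.

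**Example 6.1** For $d\ge5$ take the even integer $k=2\lfloor(d-1)/4\rfloor$, so that $k\ge d/4$ and $2k+1\le d$. Let

$$M=\{y\in[0,1]^p\mid y_j^k\le y_{j+1},\ j<p\},\qquad F(x,y)=y_1,$$

$$f(x,y)=x_n^k\Big(\frac{y_p^k}{k}-x_1y_p\Big)-y_p\,\eta(x),\qquad\eta(x)=\sum_{i<n}(x_{i+1}-x_i^k)^2.$$

This problem belongs to class (C). It also satisfies Slater's condition and all blanket assumptions of [10].

If $x_n=0$, the point $\mathbf 1=(1,\dots,1)$ lies in $S(x)$, so $\psi(x)=1$. If $x_n>0$, put $\omega=x_1+\eta(x)/x_n^k$. Then $f=x_n^k(y_p^k/k-\omega y_p)$, and therefore

$$\psi(x)=\min\{1,\omega\}^{1/b},\qquad b=(k-1)k^{p-1}.$$

Taking $\eta(x)=0$ and $x_1\searrow0$ shows $v(0)=0$.

Let $t=\psi_\varepsilon(x)$ be so small that $k^nt^{b/2}\le1/2$. Then $x_n>0$, $\omega\le t^b$ and $\mathbf 1\notin S_\varepsilon(x)$. The last property gives

$$\varepsilon<f(x,\mathbf 1)-\varphi(x)\le x_n^k.$$

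From $\omega\le t^b$ and $k\ge2$ we get $x_1\le t^b$ and $|x_{i+1}-x_i^k|\le t^{b/2}x_n$ for $i<n$. The $k$-th power is $k$-Lipschitz on $[0,1]$, so induction yields

$$|x_n-x_1^{k^{n-1}}|\le k^nt^{b/2}x_n\le x_n/2.$$

Hence $x_n\le2x_1^{k^{n-1}}$ and $\varepsilon<2^kt^{bk^n}$. Thus $v(\varepsilon)\ge c\,\varepsilon^{1/(bk^n)}$ for small $\varepsilon$, where $bk^n\ge k^{n+p}/2\ge(d/6)^{n+p}$. □

**Example 6.2** Let $k=\lfloor d/(2n+2)\rfloor\ge1$, $M=[0,4n+1]\times[0,1]^{p-1}$ and $F(x,y)=y_1$. Write $e^1$ for the first unit vector, put $x_{n+1}\triangleq0$, and define

$$\begin{aligned}
\pi(\xi,y)&=(y_1-\xi^k)^2+\sum_{j=2}^p(y_j-y_{j-1}^k)^2+y_p^{2k},\\
f_0(x,y)&=\sum_{j=2}^p(y_j-y_{j-1}^k)^2+(x_1-y_p^k)^2,\\
f_i(x,y)&=\pi(x_i,\,y-4ie^1)-x_{i+1},\qquad i=1,\dots,n.
\end{aligned}$$

The follower's objective is $f=f_0f_1\cdots f_n$, which has degree at most $2k(n+1)\le d$. Among the blanket assumptions of [10], only the convexity of $f(x,\bullet)$ is violated.

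The function $f_0(x,\bullet)\ge0$ has exactly one zero $y^0$ in $M$, and $y_1^0=x_1^{1/k^p}$. For $i\ge1$, the factor $f_i$ is positive unless $y_1\in[4i-1,4i+2]$.

Let $x_1>0$. If $x_i>0$, then $\pi(x_i,\bullet-4ie^1)$ has a positive minimum on $M$. We can therefore choose $x_2,\dots,x_n>0$ successively so that $f_1,\dots,f_n$ are positive on $M$. Then $S(x)=\{y^0\}$ and $\psi(x)=x_1^{1/k^p}$, which shows $v(0)=0$.

Now let $x\in X$ be any point with $t=\psi_\varepsilon(x)<1$. Then $S(x)$ lies in the region $y_1<1$, where $f\ge0$. Hence $\varphi(x)=0$, $y^0\in S(x)$ and $x_1\le t^{k^p}$. The points

$$y^i=4ie^1+(x_i^k,x_i^{k^2},\dots,x_i^{k^p})\in M,\qquad i=1,\dots,n,$$

do not belong to $S_\varepsilon(x)$, so $f(x,y^i)>\varepsilon$. At $y^i$ all factors other than $f_i$ are nonnegative and bounded independently of $x$. Consequently,

$$x_i^{2k^{p+1}}-x_{i+1}=f_i(x,y^i)>c\,\varepsilon,\qquad i=1,\dots,n.$$

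Chaining these inequalities gives

$$c\,\varepsilon<x_1^{(2k^{p+1})^n}\le t^{\,2^nk^{n+p+np}}.$$

Thus $D_G(n,p,d)\ge2^nk^{n+p+np}$. □

**Example 6.3** Let $d\ge2$, $p\ge3$ and $x_{n+1}\triangleq0$. Let $M(x)$ consist of the points $y^0=0$ and

$$y^i=(i,\ x_{i+1},\ x_i,\ x_i^d,\ \dots,\ x_i^{d^{p-3}}),\qquad i=1,\dots,n.$$

This mapping is continuous. For $x\in X$ it is described by the following constraints of degree at most $d$:

$$\begin{aligned}
&0\le y_1\le n,\qquad(y_1-i+1)(y_1-i)\ge0&&(i=1,\dots,n),\\
&|y_2-y_2^i|\le(y_1-i)^2,\qquad|y_3-y_3^i|\le(y_1-i)^2&&(i=0,\dots,n),\\
&y_{j+1}=y_j^d&&(3\le j<p).
\end{aligned}$$

Take $f=y_p^d-y_2$ and $F=x_1+y_1$. Then $f(x,y^0)=0$ and $f(x,y^i)=x_i^{d^{p-2}}-x_{i+1}$ for $i\ge1$. The choice $x_{i+1}=x_i^{d^{p-2}}/2$ for $i<n$, with $x_1\searrow0$, shows $v(0)=0$.

If $t=\psi_\varepsilon(x)<1$, then $S_\varepsilon(x)=\{y^0\}$. So $x_1=t$ and $x_i^{d^{p-2}}-x_{i+1}>\varepsilon$ for all $i$. It follows that $\varepsilon<t^{d^{n(p-2)}}$. □

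The single-level problem in [10] has $n+2p+2q+1$ variables. In Example 6.3 this number would be $O(n+p)$. The next result shows that, without convexity, no exact polynomial reformulation of bounded degree can be that small.

**Corollary 6.4** *Consider Example 6.3 with $d=2$. Suppose that, for all small $\varepsilon>0$, $v(\varepsilon)$ is the infimum of a single-level problem in $u\in\mathbb R^N$ whose objective and finitely many constraints are fixed polynomials in $(\varepsilon,u)$ of degree at most $\delta\ge1$ in $u$. Then*

$$N\ge\frac{n(p-2)}{\log_2(48\delta)}.$$

**Proof.** Lemma 5.1 with $s=\varepsilon$ and (O2) give $v(\varepsilon)=O(\varepsilon^{1/(48\delta)^N})$. By Example 6.3 this forces $(48\delta)^N\ge2^{n(p-2)}$. □

**Remark 6.5** The points can converge as slowly as the values. In Example 6.1 or 6.2, add a leader variable $x_0\in[0,1]$ and use the objective $x_0^2+(1-x_0)y_1$. Then $X^*\subseteq\{x_0=0\}$. For small $\varepsilon$, every admissible choice of $x_\varepsilon$ satisfies $|x_0-v(\varepsilon)/2|\le\sqrt\varepsilon$, where $v$ is the value function of the original example. □

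## 7 Final remarks

Theorem 3.2 identifies the power of $d$ in the rate of the values in both classes. We have not tried to optimize the base $48^3$, and we give no bound on the constant $C$ in Theorem 3.1.

Two questions remain open. For the distance of $x_\varepsilon$ to $X^*$ with $n\ge2$, Theorem 3.1 (c) and Remark 6.5 only place the power of $d$ between $2\kappa$ and the value of $\kappa$ for $n-1$ leader variables. Furthermore, for a convex follower and a polynomial $F$ that is not concave in $y$, our results only place the power for the values between $n+p$ and $n+p+np$.

## Appendix

### A Proof of Theorem 3.1

(a) By Proposition 4.2, it suffices to prove the bound on $v$ when $F$ is a polynomial of degree at most $d$. Take $R$ from Proposition 5.2. The parameters $(a,r)$ with $X\subseteq Z(a,r)$ form a nonempty open set. So we can choose such a cube $Z$ with $R(\bullet,a,r,\bullet)\not\equiv0$.

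By Proposition 4.1, the function $\tau(\sigma)\triangleq\vartheta_Z(\sigma)-v(0)$ is nonnegative and nondecreasing, and it tends to $0$ as $\sigma\searrow0$. Proposition 5.2 and (O2) give $\tau(\sigma)\le C\sigma^{1/L}$ for small $\sigma$ outside a countable set. By monotonicity and boundedness, this extends to all $\sigma\in(0,1]$. Proposition 4.1 (b) now yields

$$v(\varepsilon)-v(0)\le C\sigma^{1/L}+\varepsilon/\sigma.$$

The choice $\sigma=\varepsilon^{L/(L+1)}$ proves the first estimate. The second one follows from

$$v(0)\le\psi(x_\varepsilon)\le\psi_\varepsilon(x_\varepsilon)\le v(\varepsilon)+\varepsilon.$$

(b) If $x_{\varepsilon_k}\to x^*$ with $\varepsilon_k\searrow0$, then (a) gives $\operatorname{cl}\psi(x^*)\le\lim_k\psi(x_{\varepsilon_k})=v(0)$.

(c) In view of (a), it is enough to prove

$$\psi(x)-v(0)\ge c\,\operatorname{dist}(x,X^*)^L\qquad\forall x\in X.\tag{7}$$

For cubes that meet $X$ put $\mu(a,r)\triangleq\inf_{X\cap Z(a,r)}\psi-v(0)$. Let $\sigma\searrow0$ in Proposition 5.2, using Proposition 4.1 (c) and (O1). We obtain finitely many nonzero polynomials in $(a,r,\tau)$, of degree at most $L$, such that for each cube one of them vanishes at $(a,r,\mu(a,r))$. Write them as

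$$\tau^{l_j}\big(E_j(a,r)+\tau H_j(a,r,\tau)\big),\qquad E_j\not\equiv0.$$

The function $\mu$ is bounded. Hence, for $(a,r)$ in a fixed bounded set,

$$\mu(a,r)>0\quad\Longrightarrow\quad\mu(a,r)\ge c\min_j|E_j(a,r)|.\tag{8}$$

Let $x\in X\setminus X^*$ and $\rho=\operatorname{dist}(x,X^*)/4$. Consider the parameters $(a,r)=(x,\rho)+\rho\xi$ with $\xi\in[0,1/2]^{n+1}$. Each corresponding cube contains $x$, and its closure is disjoint from $X^*$. Since $\operatorname{cl}\psi$ is lower semicontinuous and $X$ is compact,

$$0<\mu(a,r)\le\psi(x)-v(0).$$

The coefficients of top degree of $\tilde E_j(\xi)\triangleq E_j((x,\rho)+\rho\xi)$ are those of $E_j$ multiplied by $\rho^{\deg E_j}$. As $\rho$ is bounded, the coefficient norm of $\tilde E_j$ is at least $c\rho^L$.

On tuples of polynomials of degree at most $L$ and coefficient norm one, the function

$$(\hat E_j)_j\mapsto\max_{\xi\in[0,1/2]^{n+1}}\min_j|\hat E_j(\xi)|$$

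is continuous and positive. By compactness it has a positive minimum. So some $\xi$ satisfies $\min_j|\tilde E_j(\xi)|\ge c\rho^L$, with $c$ independent of $x$. Now (8) implies (7). □

### B Proof of Lemma 5.1

The proof combines a dimension count, as in Perron's theorem on algebraic dependence [17], with a deformation of the Lagrange system, as in [7]. Passing to the lowest order term of a deformation is an idea familiar from [5].

We first treat the case $W=\{P_1\ge0,\dots,P_{m'}\ge0\}$ with compact $V$. We then reduce the general case to it.

*Step 1: an algebraic relation.* Fix $I\subseteq\{1,\dots,m'\}$ with $|I|\le l$, and put $\nu=N+|I|\le2N$. Over the field $\mathbb R(s)$, consider the $\nu+1$ polynomials

$$s',\qquad\alpha=\nabla_uQ-\sum_{i\in I}\lambda_i\nabla_uP_i,\qquad\beta_i=-P_i\ \ (i\in I),\qquad t=Q\tag{9}$$

in the $\nu$ variables $(s',u,\lambda)$. Each has degree at most $\delta_j$ in the $j$-th block and at most $1$ in $\lambda$.

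There are $\binom{\Lambda+\nu+1}{\nu+1}$ monomials of degree at most $\Lambda$ in these polynomials. They lie in a space of dimension

$$\binom{\Lambda+|I|}{|I|}\prod_j\binom{\delta_j\Lambda+N_j}{N_j}\le\frac{\nu!}{|I|!\,\prod_jN_j!}\binom{\Lambda+\nu}{\nu}\prod_j\delta_j^{N_j}\le16^N\binom{\Lambda+\nu}{\nu}\prod_j\delta_j^{N_j}.$$

The last step uses that a multinomial coefficient with at most four parts is at most $4^\nu$. On the other hand,

$$\binom{\Lambda+\nu+1}{\nu+1}\Big/\binom{\Lambda+\nu}{\nu}>\frac{\Lambda}{2N+1}\ge\frac{\Lambda}{3^N}=16^N\prod_j\delta_j^{N_j}.$$

So the monomials are linearly dependent. After clearing denominators, we obtain a nonzero real polynomial $A_I(s,s',\alpha,\beta,t)$, of degree at most $\Lambda$ in $(s',\alpha,\beta,t)$, which vanishes identically under the substitution (9).

Let $A_I^0$ be the nonzero homogeneous part of $A_I$ of lowest degree in $(\alpha,\beta)$. Regard it as a polynomial in $(\alpha,\beta)$, and let $R_I(s,s',t)$ be one of its nonzero coefficients. We put $R=\prod_IR_I$.

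*Step 2: compact sets $V$.* Fix $(s,s')$ and omit it from the notation. Let $V$ be nonempty, compact and relatively open in the closed fiber $W$, and let $t^*=\min_VQ$. Choose a compact neighborhood $U$ of $V$ with $U\cap W=V$.

Fix $\alpha\in\mathbb R^l$, a vector $\beta\in\mathbb R^{m'}$ with positive entries, and a sequence $\eta_k\searrow0$. By Sard's theorem there are positive vectors $\beta^k\to\beta$ such that, for every index set $I$, the vector $-\eta_k\beta_I^k$ is a regular value of $(P_i)_{i\in I}$. Let $u^k$ minimize $Q-\eta_k\alpha^Tu$ over

$$\{u\in U\mid P_i(u)+\eta_k\beta_i^k\ge0\ \ \forall i\}\supseteq V.$$

Every accumulation point of $(u^k)$ lies in $V$ and minimizes $Q$ on $V$. Hence $Q(u^k)\to t^*$, and $u^k\in\operatorname{int}U$ for large $k$.

By the choice of $\beta^k$, the gradients of the active constraints at $u^k$ are linearly independent. So the active set $I$ has at most $l$ elements, and Lagrange multipliers exist. By (9),

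$$A_I(\eta_k\alpha,\ \eta_k\beta^k,\ Q(u^k))=0.$$

Pass to a subsequence with constant $I$, and divide by $\eta_k$ raised to the degree of $A_I^0$ in $(\alpha,\beta)$. In the limit we get $A_I^0(\alpha,\beta,t^*)=0$.

Thus $\prod_IA_I^0(\alpha,\beta,t^*)$ vanishes on an open set of pairs $(\alpha,\beta)$. One factor must then vanish identically in $(\alpha,\beta)$, which implies $R(s,s',t^*)=0$.

*Step 3: the general case.* The set $W$ is a finite union of sets of the form $\{P_i\ge0\ \forall i,\ P_j'>0\ \forall j\}$. The infimum over $V$ equals the infimum over its intersection with one of them. Since we may multiply the resulting polynomials, it suffices to treat one such set.

Append a parameter $\zeta$ to $s$ and consider

$$W^\zeta=\{P_i\ge0\ \forall i,\quad P_j'\ge\zeta\ \forall j,\quad1\pm\zeta u_i\ge0\ \forall i\}.$$

For $\zeta>0$ the fibers of $W^\zeta$ are compact, and they exhaust those of $W$ as $\zeta\searrow0$. The set $V\cap W^\zeta_{s,s'}$ is open and closed in $W^\zeta_{s,s'}$, hence compact. For small $\zeta$ it is nonempty, and the minimum of $Q$ over it tends to $\inf_VQ$. Steps 1 and 2 apply to $W^\zeta$, and (O1) for $\zeta\searrow0$ completes the proof. □

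## References

[1] S. Basu and A. Mohammad-Nezhad. Improved effective Łojasiewicz inequality and applications. arXiv:2211.10034.

[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[3] I. Benchouk, L. Jolaoso, K. Nachi, and A. Zemkoho. Scholtes relaxation method for pessimistic bilevel optimization. *Set-Valued and Variational Analysis*, 33(2), 2025.

[4] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[5] J. Canny. Generalised characteristic polynomials. *Journal of Symbolic Computation*, 9(3):241–250, 1990.

[6] Q. Cao, B. Zeng, S. Zeng, and J. Zhang. Single-loop gradient algorithms for pessimistic bilevel optimization problems. arXiv:2609.11183, 2026.

[7] G. Jeronimo, D. Perrucci, and E. Tsigaridas. On the minimum of a polynomial function on a basic closed semialgebraic set and applications. *SIAM Journal on Optimization*, 23(1):241–255, 2013.

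[8] V. Jeyakumar, J.B. Lasserre, G. Li, and T.S. Pham. Convergent semidefinite programming relaxations for global bilevel polynomial optimization problems. *SIAM Journal on Optimization*, 26(1):753–780, 2016.

[9] J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Periodica Mathematica Hungarica*, 38(3):213–221, 1999.

[10] L. Lampariello, S. Sagratella, and O. Stein. The standard pessimistic bilevel problem. *SIAM Journal on Optimization*, 29(2):1634–1656, 2019. Statement numbers refer to Optimization Online preprint 2018-06-6688.

[11] G. Li, B.S. Mordukhovich, T.T.A. Nghia, and T.S. Pham. Error bounds for parametric polynomial systems with applications to higher-order stability analysis and convergence rates. *Mathematical Programming*, 168:313–346, 2018.

[12] M.B. Lignola and J. Morgan. Inner regularizations and viscosity solutions for pessimistic bilevel optimization problems. *Journal of Optimization Theory and Applications*, 173(1):183–202, 2017.

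[13] P. Loridan and J. Morgan. ε-regularized two-level optimization problems: approximation and existence results. In *Optimization*, Lecture Notes in Mathematics 1405, pages 99–113. Springer, 1989.

[14] P. Loridan and J. Morgan. Weak via strong Stackelberg problem: new results. *Journal of Global Optimization*, 8(3):263–287, 1996.

[15] D.A. Molodtsov. The solution of a class of non-antagonistic games. *USSR Computational Mathematics and Mathematical Physics*, 16(6):67–72, 1976.

[16] J. Parra and D. Salas. Applicability of the MPCC approach to Zeng reformulations of nonlinear pessimistic bilevel programming. arXiv:2611.27717, 2026.

[17] O. Perron. *Algebra I: Die Grundlagen*. De Gruyter, 1927.

[18] O. Stein and A. Zemkoho. A true single-level reformulation for pessimistic bilevel optimization. arXiv:2609.38014, 2026.

[19] W. Wiesemann, A. Tsoukalas, P.-M. Kleniati, and B. Rustem. Pessimistic bilevel optimization. *SIAM Journal on Optimization*, 23(1):353–380, 2013.
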